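# An Affine Coupling Layer Sees More Than Two Moments: Sharp Lower Bounds on Its Loss Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss improvement of a single affine coupling layer has an exact formula in terms of conditional means and variances. It is known to vanish for all rotations only at the standard normal distribution, but lower bounds on its size have covered only the covariance of the data. We bound it from below by a full Kullback-Leibler (KL) divergence. Averaged over rotations, an affine coupling gains per active dimension at least half as much as the best element-wise coupling with one passive dimension less. This holds for every distribution of finite loss and every split of the dimensions, and the factor one half is optimal. We then determine, for every split, the optimal exponent with which the improvement controls the Wasserstein distance to the normal distribution. We also bound the improvement in terms of the total loss and the Fisher information. The proofs rest on an identity for rotations of the plane that is related to a classical theorem on floating bodies.

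## 1 Introduction

Affine normalizing flows such as RealNVP [4] map a data distribution $\mu$ to the standard normal $\mathcal N$ through a sequence of simple layers. Each layer rotates its input and keeps $D_P$ passive coordinates fixed. It then shifts and scales the other $D_A$ coordinates by amounts that depend on the passive ones.

Draxler, Schwarz, Schnörr and Köthe [6, Theorem 1] computed the largest loss improvement $\Delta(\mathbf Q)$ that one such layer can achieve with rotation $\mathbf Q$. Their formula contains only two conditional moments. It suggests that the layer is blind to the finer shape of the data, and it does not say how large $\Delta$ must be when the data is far from normal.

We show that the picture changes once the rotation varies. Non-normality in one direction forces a change in the conditional moments at other angles, and the exchange rate can be found exactly. Our contributions are:

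- In the plane, the mean KL divergence of a projection is at most twice the mean improvement (Section 3.2).
- In every dimension, the mean improvement per active coordinate lies between half of one term in the chain rule for the loss and the whole of the next term. Both constants are optimal (Section 3.3).
- A mean improvement below $\varepsilon$ forces $W_2(\mu,\mathcal N)\le\varepsilon^{1/\alpha-o(1)}$. The optimal $\alpha$ is $\max\{D_A,2\}$ for $D_P\ge2$ and $\max\{D_A,4\}$ for $D_P=1$ (Section 3.4).
- For data of finite Fisher information, the improvement is bounded below in terms of the total loss (Section 3.5).

Section 4 records a consequence for layer-wise training.

## 2 Related Work

The formula of [6] has two main successors. Draxler, Schnörr and Köthe [5] bound the progress of a randomly rotated coupling block on the part of the loss that is due to mean and covariance. Their guarantee is zero for whitened data. Draxler, Wahl, Schnörr and Köthe [7] prove, for continuous positive densities, that no affine block can improve the loss only if the distribution is standard normal. They allow well-conditioned ReLU conditioners and note that more expressive couplings can gain more. Their statement is qualitative, and they leave open how the improvement relates to the KL divergence. We give quantitative answers in the setting of [6], where the conditioners are unrestricted.

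The universality theorems [9,14] concern several layers chosen jointly. They give no bound on the progress of one layer.

Several of our tools are borrowed. The identity behind Lemma 1 is a weighted and integrated form of Dupin's third theorem, which expresses the curvature of the curve of buoyancy through the moment of inertia of the water line (see [12]). Combining monotone transport with concavity of the logarithm follows Talagrand's proof of his transport inequality [13] and Rioul's proof of the entropy power inequality [11]. The monotonicity in Equation (4) is Han's argument [8].

Section 3.4 uses the semigroup method of Otto and Villani [10]. It also uses smoothing followed by Fourier inversion, as is usual for quantitative Cramér–Wold theorems. Recent theorems of that kind [2,3,15] compare a Wasserstein distance with its sliced version and do not involve conditional moments.

## 3 Improvement by a Single Layer

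### 3.1 Architecture and Notation

We abbreviate $d=D_P\ge1$ and $k=D_A\ge1$, so that $D=d+k$. The symbol $\mathcal N$ denotes the standard normal in any dimension, and we identify distributions with their densities. We write
$$\mathcal K(\nu)=\mathcal D_{\rm KL}(\nu\|\mathcal N),\qquad \mathcal I(\nu)=\int|\nabla\log(\nu/\mathcal N)|^2\,\mathrm d\nu$$
for the loss and the relative Fisher information. Our only standing assumption is $\mathcal K(\mu)<\infty$. It implies that $\mu$ has a density and finite second moments.

A layer splits $\mathbf y=\mathbf Q\mathbf x$, with $\mathbf Q\in SO(D)$, into $(\mathbf p,\mathbf a)\in\mathbb R^d\times\mathbb R^k$. It outputs $(\mathbf p,\mathbf a\odot e^{s(\mathbf p)}+t(\mathbf p))$, where $s$ and $t$ are arbitrary measurable functions.

For a scalar random variable $U$ with conditional mean $m$ and conditional variance $\sigma^2$ given $V$, put
$$\mathcal G(U|V)=\tfrac12\mathbb E[m^2+\sigma^2-1-\log\sigma^2],\qquad \mathcal K(U|V)=\mathbb E\,\mathcal K(\text{law of }U\text{ given }V). \tag{1}$$
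Normal distributions maximize entropy at fixed variance, so $0\le\mathcal G\le\mathcal K$. By Jensen's inequality, neither quantity decreases when we condition on more variables. Theorem 1 of [6] states that the optimal layer lowers the loss by exactly
$$\Delta(\mathbf Q)=\sum_{i=1}^k\mathcal G(a_i|\mathbf p). \tag{2}$$

We study the mean $\bar\Delta=\mathbb E_{\mathbf Q}\Delta(\mathbf Q)$ under the Haar measure. Every lower bound on $\bar\Delta$ also holds for $\sup_{\mathbf Q}\Delta(\mathbf Q)$.

We compare $\bar\Delta$ with the *loss profile*
$$\kappa_j=\mathbb E_{\mathbf Q}\,\mathcal K(y_j|y_1,\dots,y_{j-1}),\qquad j=1,\dots,D. \tag{3}$$
Signs of coordinates do not affect (1), so coordinates can be permuted freely under $\mathbb E_{\mathbf Q}$. Together with the chain rule, this gives
$$0\le\kappa_1\le\dots\le\kappa_D,\qquad \kappa_1+\dots+\kappa_j=\mathbb E_{\mathbf Q}\,\mathcal K(y_1,\dots,y_j). \tag{4}$$
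In particular, the profile sums to $\mathcal K(\mu)$.

The profile measures what more expressive layers can do. An *element-wise coupling*, such as a spline coupling, applies to each $a_i$ an arbitrary increasing map that depends on $\mathbf p$. This preserves the conditional dependence among the $a_i$. Its best improvement is therefore $\sum_i\mathcal K(a_i|\mathbf p)$, reached by conditional quantile transforms. So $\kappa_j$ is the mean improvement per active dimension of the best element-wise coupling with $j-1$ passive dimensions.

### 3.2 Rotations of the Plane

We begin with $D=2$.

**Lemma 1 (Planar inequality).** *Let $\rho$ be a distribution on $\mathbb R^2$ with $\mathcal K(\rho)<\infty$. For $\mathbf x\sim\rho$, put $p_\theta=x_1\cos\theta+x_2\sin\theta$ and $a_\theta=-x_1\sin\theta+x_2\cos\theta$. Then, for $\theta$ uniform on $[0,2\pi]$,*
$$\mathbb E_\theta\Big[\mathcal K(p_\theta)+\tfrac12W_2^2(p_\theta,\mathcal N)\Big]\le2\,\mathbb E_\theta\,\mathcal G(a_\theta|p_\theta). \tag{5}$$

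Equality holds for every shifted standard normal.

To see where (5) comes from, let $g$ be the increasing map that sends $p_\theta$ to a standard normal variable. Let $\sigma^2$ be the conditional variance of $a_\theta$. Following the distribution through one full turn gives, for smoothed data,
$$\mathbb E[\sigma^2g'(p)]=\mathbb E[p\,g(p)], \tag{6}$$
where the expectation includes $\theta$. The gap in (5) then equals $\mathbb E[\sigma^2g'-1-\log(\sigma^2g')]$, which is nonnegative. Appendix A.1 gives the details.

### 3.3 Tight Bounds on the Improvement

Conditioning on all passive coordinates but one lifts Lemma 1 to any dimension without loss in the constant.

**Theorem 1 (Improvement and loss profile).** *For all $d,k\ge1$ and every $\mu$ with $\mathcal K(\mu)<\infty$,*
$$\frac k2\,\kappa_d\;\le\;\bar\Delta\;\le\;k\,\kappa_{d+1}. \tag{7}$$
*In particular, if $\mu_P$ denotes the law of $\mathbf p$, then*
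$$\bar\Delta\;\ge\;\frac{D_A}{2D_P}\,\mathbb E_{\mathbf Q}\,\mathcal D_{\rm KL}(\mu_P\|\mathcal N). \tag{8}$$
*For every $d$ and $k$, both constants in (7) are optimal, and the left side cannot be replaced by any positive multiple of $\kappa_{d+1}$. The optimality of the lower bound persists when $\bar\Delta$ is replaced by $\sup_{\mathbf Q}\Delta(\mathbf Q)$.*

The proof is in Appendix A.2.

The divergence in (8) is the first term of the residual loss in [6, Theorem 1], a term that the layer cannot change. Nevertheless, for the usual even split, the layer gains on average at least half of it. An affine coupling is thus at least half as effective as a perfect flow applied to a random half of the coordinates.

*Example 1 (Narrow spike).* Let $\mu=(1-w)\mathcal N+w\,\mathcal N(0,\ell^2\mathbf 1)$ with $w=\ell^{D+1}$, and let $\ell\to0$. This distribution is rotation invariant. Its $j$-dimensional marginal is $(1+w(r_j-1))\mathcal N$, where
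$$r_j(\mathbf p)=\ell^{-j}e^{-(\ell^{-2}-1)|\mathbf p|^2/2},\qquad wr_j\le\ell,\qquad\int r_j^2\,\mathrm d\mathcal N=(\ell^2(2-\ell^2))^{-j/2}.$$
A second-order expansion gives $\kappa_1+\dots+\kappa_j\sim\frac12w^2(\sqrt2\ell)^{-j}$. Hence $\kappa_j\sim\frac12w^2(\sqrt2\ell)^{-j}$.

The conditional means vanish, and the conditional variances are
$$\sigma^2=1-(1-\ell^2)\frac{wr_d}{1+w(r_d-1)}.$$
Therefore $\Delta(\mathbf Q)\sim\frac k4w^2(\sqrt2\ell)^{-d}\sim\frac k2\kappa_d$ for every $\mathbf Q$, while $\Delta(\mathbf Q)/\kappa_{d+1}\to0$.

### 3.4 Distance to the Normal Distribution

We next ask how far from normal the data can be when a layer makes almost no progress. Put
$$\beta=\begin{cases}1,&d\ge2,\\ 1/2,&d=1,\end{cases}\qquad\qquad\alpha=\max\{k,\,2/\beta\}.$$

**Theorem 2 (Optimal stability exponent).** *There is a constant $C$, depending only on $D$, such that $\bar\Delta\le\varepsilon$ with $\varepsilon\in(0,1]$ implies*
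$$W_2(\mu,\mathcal N)\le\begin{cases}C\,\varepsilon^{1/\alpha},&k>2/\beta,\\ C\,\varepsilon^{1/\alpha}\log^3(e/\varepsilon),&k\le2/\beta.\end{cases} \tag{9}$$
*For no $d$ and $k$ can $1/\alpha$ be replaced by a larger exponent, even under the stronger hypothesis $\sup_{\mathbf Q}\Delta(\mathbf Q)\le\varepsilon$.*

For an even split with $D\ge6$, this says that $\bar\Delta\ge\min\{1,(W_2(\mu,\mathcal N)/C)^{D/2}\}$, and that the power $D/2$ is exact.

The proof uses Theorem 1 to control projections of $\mu$, and reconstructs a smoothed version of $\mu$ from them. It is given in Appendices A.3 and A.4.

Three mechanisms limit the exponent. The first is a shift by $\mathbf v$, for which $W_2=|\mathbf v|$ and $\Delta(\mathbf Q)\le|\mathbf v|^2/2$. The next two examples give the others.

*Example 2 (Fine rings).* For $0<A\le1/4$ and large $\lambda$, let
$$\mu=(1+Au)\mathcal N,\qquad u(\mathbf x)=\cos(\lambda|\mathbf x|^2/2)-\operatorname{Re}(1-\mathrm i\lambda)^{-D/2}.$$
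This is a rotation invariant probability density, and its conditional means vanish. The integrals of $e^{\mathrm i\lambda|\mathbf a|^2/2}$ and $a_i^2e^{\mathrm i\lambda|\mathbf a|^2/2}$ against $\mathcal N(\mathrm d\mathbf a)$ are $(1-\mathrm i\lambda)^{-k/2}$ and $(1-\mathrm i\lambda)^{-k/2-1}$. Hence $\sigma^2=1+O(A\lambda^{-k/2})$ uniformly in $\mathbf p$. Since $|Au|\le1/2$, we obtain
$$\Delta(\mathbf Q)=O(A^2\lambda^{-k}),\qquad\mathcal K(\mu)\asymp A^2,\qquad\mathcal I(\mu)\asymp A^2\lambda^2. \tag{10}$$
The HWI inequality $\mathcal K\le W_2\sqrt{\mathcal I}$ of [10] gives $W_2(\mu,\mathcal N)\gtrsim A/\lambda$.

*Example 3 (Ripple in the tail).* Let $d=1$ and $\delta>0$. Fix a smooth radial function $0\le\chi\le1$ that is supported in the unit ball and equals one on the ball of radius $1/2$. For large $R$, let
$$\mu=\mathcal N+A\,\chi(\mathbf x-R\mathbf e_1)\sin(\lambda x_2/x_1),\qquad A=\tfrac12(2\pi)^{-D/2}e^{-(R+1)^2/2},\quad\lambda=e^{\delta R^2}.$$
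The ripple nearly cancels on every hyperplane that stays away from the origin. On the remaining hyperplanes it is swamped by the bulk of $\mathcal N$. Appendix A.4 shows that
$$\sup_{\mathbf Q}\Delta(\mathbf Q)\le e^{-(1+o(1))R^2},\qquad W_2(\mu,\mathcal N)\ge e^{-(1/4+\delta+o(1))R^2}. \tag{11}$$

### 3.5 Relation to the Total Loss

By Example 2, the loss can stay of order one while the improvement tends to zero for all rotations. A lower bound in terms of the total loss must therefore account for the roughness of the data. The ratio $\mathcal I/\mathcal K$ suffices.

**Theorem 3 (Improvement and total loss).** *Let $\mathcal K=\mathcal K(\mu)>0$ and $\mathcal I=\mathcal I(\mu)<\infty$. Then*
$$\bar\Delta\ge\frac k{2d}\Big(\mathcal K-\frac k{2D}\,\mathcal I\Big). \tag{12}$$
*If moreover $d\ge2$ and $\mathcal K\le1$, then, with $C$ depending only on $D$,*
$$\bar\Delta\ge\frac{\mathcal K}{C\log^{(k+3)/2}(e/\mathcal K)}\Big(\frac{\mathcal K}{\mathcal I}\Big)^{k/2}. \tag{13}$$

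The proof is in Appendix A.5. By (10), the bound (13) is optimal up to the constant and the logarithm.

The bound (12) is useful in high dimension. Suppose that $\mathcal I\le r\mathcal K$ with $2\le r\le D$. A layer with $k=\lfloor D/r\rfloor$ active dimensions then removes on average at least the fraction $1/(8r)$ of the total loss.

## 4 Consequence for Layer-wise Learning

Following Algorithm 2 of [6], start from $\mu_0=\mu$ and obtain $\mu_l$ from $\mu_{l-1}$ by the optimal affine coupling for a rotation $\mathbf Q_l$. The rotation may be an independent Haar sample, or any rotation whose improvement is at least the mean.

**Corollary 1.** *For $j\le d$, let $\mathcal K_j(\nu)$ be the mean KL divergence from $\mathcal N$ of a uniformly random $j$-dimensional projection of $\nu$. Then, for every $L\ge1$,*
$$\frac1L\sum_{l=0}^{L-1}\mathbb E\,\mathcal K_j(\mu_l)\le\frac{2j}{k}\,\frac{\mathcal K(\mu)}L. \tag{14}$$

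*Proof.* By (4) and (7), $\mathcal K_j(\mu_l)\le j\kappa_d(\mu_l)\le(2j/k)\bar\Delta(\mu_l)$. Also $\mathbb E\bar\Delta(\mu_l)\le\mathbb E[\mathcal K(\mu_l)-\mathcal K(\mu_{l+1})]$, and these differences telescope. □

For an even split, the right side is $4j/L$ times the initial loss per dimension.

## 5 Conclusion

We bounded the improvement of an affine coupling from below by a full conditional KL divergence, with the optimal constant and without regularity assumptions. From this bound we obtained the optimal Wasserstein exponent for every split and lower bounds in terms of the total loss.

As in [6], the results concern the population loss and unrestricted conditioners. We do not know which logarithmic factors in (9) and (13) are necessary. Corollary 1 controls marginals of dimension up to $D_P$. It does not decide the conjecture of [7] that greedy training drives the total loss to zero.

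## A Proofs

In this appendix, $t\ge0$ is a smoothing time, $c=e^{-t}$ and $b=\sqrt{1-c^2}$. We write $\nu_t$ for the law of $c\mathbf x+b\mathbf n$, where $\mathbf x\sim\nu$ and $\mathbf n\sim\mathcal N$ are independent. If $\nu=h\mathcal N$, then $\nu_t=(P_th)\mathcal N$, where $P_th(\mathbf x)=\mathbb E\,h(c\mathbf x+b\mathbf n)$ is the Ornstein–Uhlenbeck semigroup.

We use the logarithmic Sobolev, Talagrand and HWI inequalities [1,10,13],
$$\mathcal K(\nu)\le\tfrac12\mathcal I(\nu),\qquad W_2^2(\nu,\mathcal N)\le2\mathcal K(\nu),\qquad\mathcal K(\nu)\le W_2(\nu,\mathcal N)\sqrt{\mathcal I(\nu)}. \tag{15}$$
We also use the following standard facts for $0<t\le t'$ [1,10]:
$$\mathcal K(\nu)=\mathcal K(\nu_t)+\int_0^t\mathcal I(\nu_u)\,\mathrm du,\qquad\mathcal I(\nu_t)\le\mathcal I(\nu),\qquad W_2(\nu_t,\nu_{t'})\le\int_t^{t'}\!\sqrt{\mathcal I(\nu_u)}\,\mathrm du. \tag{16}$$

The standard normal density and distribution function on $\mathbb R$ are $\varphi$ and $\Phi$, and $\varphi_b=b^{-1}\varphi(\cdot/b)$. Constants $C$ depend only on $D$ and may change from line to line.

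### A.1 Proof of Lemma 1

*Step 1: Reduction to smoothed data.* Fix $\theta$. Under $\rho_t$, the rotated coordinates are $(\tilde p,\tilde a)=c(p,a)+b(n_1,n_2)$, with independent standard normal noise. Given $(p,n_1)$, the variable $\tilde a$ has mean $cm$ and variance $c^2\sigma^2+b^2$. The function $v-1-\log v$ is convex and vanishes at $1$. Hence
$$\mathcal G(\tilde a|\tilde p)\le\mathcal G(\tilde a|p,n_1)\le c^2\,\mathcal G(a|p).$$
So smoothing does not increase the right side of (5).

As $t\to0$, the law of $\tilde p$ converges in $W_2$ to that of $p$. By lower semicontinuity of $\mathcal K$ and Fatou's lemma, it suffices to prove (5) for $\rho_t$ with $t>0$. From now on $p,a,m,\sigma$ refer to $\rho_t$.

*Step 2: Moment equations.* Let $(U,V)$ be $c$ times the rotated coordinates of a sample of $\rho$. Then $\partial_\theta U=V$ and $\partial_\theta V=-U$. Consider the density $f$ of $p$, its distribution function $F$, and the moments $M_1=fm$ and $M_2=f(m^2+\sigma^2)$. As functions of $(\theta,p)$ they are
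$$f=\mathbb E\,\varphi_b(p-U),\qquad F=\mathbb E\,\Phi\big((p-U)/b\big),$$
$$M_1=\mathbb E\,V\varphi_b(p-U),\qquad M_2=\mathbb E\,(V^2+b^2)\varphi_b(p-U).$$
Second moments are finite, so we may differentiate under the expectation. Using $b^2\varphi_b'(v)=-v\varphi_b(v)$, we find
$$\partial_\theta F=-M_1,\qquad\partial_\theta M_1=-\mathbb E\big[U\varphi_b(p-U)+V^2\varphi_b'(p-U)\big]=-\partial_pM_2-pf.$$

*Step 3: One full turn.* For $\psi\in C^1([0,1])$, it follows that
$$\partial_\theta\big(M_1\psi(F)\big)=-(\partial_pM_2+pf)\,\psi(F)-M_1^2\,\psi'(F).$$
The functions $\partial_pM_2$, $pf$ and $M_1$ are integrable on $[0,2\pi]\times\mathbb R$. Moreover, $M_1$ is bounded and $M_2\to0$ as $|p|\to\infty$.

Integrate over $[0,2\pi]\times\mathbb R$. The left side gives zero by periodicity. On the right, integrate by parts in $p$ and use $M_2f-M_1^2=f^2\sigma^2$. This yields
$$\mathbb E\big[\sigma^2f\,\psi'(F)\big]=\mathbb E\big[p\,\psi(F)\big],$$
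where $\mathbb E$ now denotes integration against $f\,\mathrm dp\,\mathrm d\theta/2\pi$.

Let $g=\Phi^{-1}(F)$. It is smooth and strictly increasing in $p$, and $g(p)$ is standard normal for each $\theta$. Choose $\psi_n$ with $\psi_n(1/2)=0$ and $\psi_n'=\min\{n,(\Phi^{-1})'\}$. Then $f\psi_n'(F)$ increases to $g'=\partial_pg$. Also $\psi_n(F)\to g$ with $|\psi_n(F)|\le|g|$, and $\mathbb E|pg|<\infty$. Monotone and dominated convergence give (6).

*Step 4: Entropy.* We have $f=\varphi(g)g'$, and increasing maps are optimal transports on the line. Therefore
$$\mathbb E_\theta\Big[\mathcal K(p_\theta)+\tfrac12W_2^2(p_\theta,\mathcal N)\Big]=\mathbb E\Big[\log g'+\tfrac12(p^2-g^2)+\tfrac12(p-g)^2\Big]=\mathbb E\big[\log g'+p^2-pg\big].$$
Averaging over $\theta$ gives $\mathbb E[m^2+\sigma^2]=\mathbb E[p^2]$, so
$$2\,\mathbb E_\theta\,\mathcal G(a_\theta|p_\theta)=\mathbb E\big[p^2-1-\log\sigma^2\big].$$
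Both logarithms are integrable, because $\mathcal K(p_\theta)$ and $\mathcal G(a_\theta|p_\theta)$ are at most $\mathcal K(\rho)$. By (6), the second expression minus the first is
$$\mathbb E\big[\sigma^2g'-1-\log(\sigma^2g')\big]\ge0.\qquad\square$$

### A.2 Proof of Theorem 1

By (2) and permutation symmetry, $\bar\Delta=k\,\mathbb E_{\mathbf Q}\,\mathcal G(y_{d+1}|y_1,\dots,y_d)$. The upper bound in (7) follows from $\mathcal G\le\mathcal K$.

For the lower bound, fix $\mathbf Q$ and condition on $\mathbf q=(y_1,\dots,y_{d-1})$. By the chain rule, the conditional law of $(y_d,y_{d+1})$ has finite loss for almost every $\mathbf q$. Apply Lemma 1 to this law, drop the Wasserstein term, and average over $\mathbf q$ and $\mathbf Q$.

Rotating coordinates $d$ and $d+1$ by $\theta$ leaves both $\mathbf q$ and the Haar measure unchanged. The averaged inequality therefore reads
$$\kappa_d\le2\,\mathbb E_{\mathbf Q}\,\mathcal G(y_{d+1}|y_1,\dots,y_d)=2\bar\Delta/k.$$
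Equation (8) follows because $\mathbb E_{\mathbf Q}\mathcal K(\mu_P)\le d\kappa_d$ by (4).

For Gaussian $\mu$ we have $\mathcal G=\mathcal K$, so the upper bound is attained. Example 1 proves the claims about the lower bound. □

### A.3 Reconstruction after Smoothing

Theorems 2 and 3 both use the following estimate.

**Lemma 2.** *Let $\bar\Delta\le\varepsilon$ with $\varepsilon>0$, let $0<t\le1$, and suppose that $\eta:=\varepsilon t^{-k/2}\le1$. Then $\mathbb E_\mu|\mathbf x|^2\le C$ and*
$$\mathcal I(\mu_{2t})\le\frac Ct\,\eta^\beta\log^{(k+3)/2}(e/\eta).$$

*Proof.* Theorem 1 gives $\kappa_1\le\dots\le\kappa_d\le2\varepsilon$. Note that $b^2\asymp t$ and $c\ge1/e$.

*Step 1: Inversion in $\mathbb R^{k+1}$.* Let $\rho$ be a density on $\mathbb R^{k+1}$, and let $\rho^\omega$ be its projection onto the unit vector $\omega$. Put $S(\rho)=\mathbb E_\omega\mathcal K(\rho^\omega)$ for uniform $\omega$, and $\zeta=t^{-k/2}S(\rho)$.

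Let $u_\omega=\sqrt{\rho^\omega}-\sqrt\varphi$. The squared Hellinger distance is at most the KL divergence, so $\|u_\omega\|_2^2\le\mathcal K(\rho^\omega)$. Split
$$\rho^\omega-\varphi=v_\omega+w_\omega,\qquad v_\omega=2\sqrt\varphi\,u_\omega,\qquad w_\omega=u_\omega^2.$$
Then $\mathbb E_\omega\|v_\omega\|_2^2\le2S(\rho)$ and $\mathbb E_\omega\|w_\omega\|_1\le S(\rho)$.

The Fourier transform of $\rho_t-\mathcal N$ at $r\omega$, for $r\in\mathbb R$, is
$$e^{-b^2r^2/2}\,\hat v_\omega(cr)+e^{-b^2r^2/2}\,\hat w_\omega(cr).$$
Each summand is invariant under $(r,\omega)\mapsto(-r,-\omega)$ and defines an integrable function on $\mathbb R^{k+1}$. Let $B_1$ and $B_2$ be their inverse transforms, so that $\rho_t-\mathcal N=B_1+B_2$.

Plancherel's theorem in polar coordinates gives
$$\|B_1\|_2^2=C\,\mathbb E_\omega\int_{\mathbb R}|r|^ke^{-b^2r^2}|\hat v_\omega(cr)|^2\,\mathrm dr\le Cb^{-k}S(\rho)\le C\zeta.$$

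Fourier inversion in polar coordinates gives $B_2(\mathbf z)=C\,\mathbb E_\omega(J_b*\tilde w_\omega)(\omega\cdot\mathbf z)$. Here $\tilde w_\omega=c^{-1}w_\omega(\cdot/c)$ and $\hat J_b(r)=|r|^ke^{-b^2r^2/2}$. Since $\hat J_1\in H^1(\mathbb R)$, the kernel $J_1$ is integrable, and $\|J_b\|_1=b^{-k}\|J_1\|_1$. Hyperplane sections of the ball of radius $R$ have volume at most $CR^k$. Hence
$$\int_{|\mathbf z|\le R}|B_2|\le CR^k\zeta.$$

Pointwise, $(\sqrt{\rho_t}-\sqrt{\mathcal N})^2$ is at most both $|B_1+B_2|$ and $|B_1+B_2|^2/\mathcal N$. Distinguishing which of $|B_1|$ and $|B_2|$ is larger, we see that it is also at most $4|B_1|^2/\mathcal N+2|B_2|$. Thus, for $R\ge1$,
$$\int_{|\mathbf z|\le1}(\sqrt{\rho_t}-\sqrt{\mathcal N})^2\le C\zeta,\qquad\int_{|\mathbf z|\le R}(\sqrt{\rho_t}-\sqrt{\mathcal N})^2\le CR^{k+1}(\sqrt\zeta+\zeta). \tag{17}$$

*Step 2: Balls in $\mathbb R^D$.* We claim that, for $R\ge1$,
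$$\int_{|\mathbf x|\le R}(\sqrt{\mu_t}-\sqrt{\mathcal N})^2\le CR^{k+1}\eta^\beta. \tag{18}$$
For $d=1$, this is the second bound in (17), because $D=k+1$ and $S(\mu)=\kappa_1$.

For $d\ge2$, write $\mathbf Q\mathbf x=(\mathbf q,\mathbf z)\in\mathbb R^{d-1}\times\mathbb R^{k+1}$, with density $f(\mathbf q)\rho^{\mathbf q}(\mathbf z)$. The Haar measure is invariant under rotations of $\mathbf z$, so $\mathbb E_{\mathbf Q}\mathbb E_{\mathbf q}S(\rho^{\mathbf q})=\kappa_d$. By (4), $\mathbb E_{\mathbf Q}\mathcal K(f)\le d\kappa_d$. The triangle inequality in $L^2$ and the first bound in (17) give
$$\int_{|\mathbf z|\le1}\int\Big(\sqrt{f(\mathbf q)\rho^{\mathbf q}_t(\mathbf z)}-\sqrt{\mathcal N(\mathbf q)\mathcal N(\mathbf z)}\Big)^2\mathrm d\mathbf q\,\mathrm d\mathbf z\le Ct^{-k/2}\,\mathbb E_{\mathbf q}S(\rho^{\mathbf q})+2\mathcal K(f).$$

Now smooth in $\mathbf q$ for time $t$, for each fixed $\mathbf z$. This turns the first density into that of $\mathbf Q_\sharp\mu_t$ and fixes the second. It does not increase the inner integral, since Markov kernels contract the Hellinger distance between finite measures. Averaging over $\mathbf Q$ gives
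$$\int(\sqrt{\mu_t}-\sqrt{\mathcal N})^2(\mathbf x)\;\mathbb P_{\mathbf Q}(|\mathbf z|\le1)\,\mathrm d\mathbf x\le C\eta.$$
For fixed $\mathbf x\ne0$, the ratio $|\mathbf z|^2/|\mathbf x|^2$ has the law $\mathrm{Beta}(\frac{k+1}2,\frac{d-1}2)$. So $\mathbb P_{\mathbf Q}(|\mathbf z|\le1)\ge R^{-(k+1)}/C$ whenever $|\mathbf x|\le R$. This proves (18).

*Step 3: Tails.* For a distribution $\nu$ on $\mathbb R$, use the entropy inequality $\int\psi\,\mathrm d\nu\le\mathcal K(\nu)+\log\int e^\psi\,\mathrm d\mathcal N$ with $\psi(y)=\frac14y^2\,1_{|y|>r}$. It gives
$$\int_{|y|>r}y^2\,\mathrm d\nu\le4\mathcal K(\nu)+Ce^{-r^2/4}.$$
For $\mathbf y=\mathbf Q\mathbf x$, we have $|\mathbf x|^21_{|\mathbf x|>R}\le D\sum_jy_j^2\,1_{|y_j|>R/\sqrt D}$. Smoothing does not increase $\kappa_1$. Averaging over $\mathbf Q$ therefore gives, for all $R\ge0$,
$$\int_{|\mathbf x|>R}|\mathbf x|^2\,\mathrm d\mu_t\le C\big(\varepsilon+e^{-R^2/(4D)}\big). \tag{19}$$
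The same bound holds for $\mathcal N$ and for $\mu$ itself. Taking $R=0$ gives $\mathbb E_\mu|\mathbf x|^2\le C$.

Let $h=\mu_t/\mathcal N$ and $R^2=4D\log(e/\eta)$. Inside the ball of radius $R$ use (18). Outside it use (19) and $(\sqrt h-1)^2\le h+1$. We obtain
$$\mathcal H:=\int(1+|\mathbf x|^2)(\sqrt h-1)^2\,\mathrm d\mathcal N\le C\eta^\beta\log^{(k+3)/2}(e/\eta). \tag{20}$$

*Step 4: Fisher information.* It remains to show that $\mathcal I(\mu_{2t})\le C\mathcal H/t$. The functional $\mathcal J(u)=\int|\nabla u|^2/u\,\mathrm d\mathcal N$ is convex and positively homogeneous, hence subadditive. Also $\mathcal I(\mu_{2t})=\mathcal J(P_th)$.

Split $h=h_1+h_2$ with $h_1=\min\{h,2\}$. Both $(h_1-1)^2$ and $h_2$ are at most $C(\sqrt h-1)^2$.

We have $\nabla P_th_1(\mathbf x)=(c/b)\,\mathbb E[\mathbf n\,h_1(c\mathbf x+b\mathbf n)]$ and $\mathbb E\mathbf n=0$. Two applications of Cauchy–Schwarz give
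$$|\nabla P_th_1|^2\le b^{-2}P_t\big[(h_1-1)^2\big],\qquad|\nabla P_th_1|^2\le2b^{-2}P_th_1.$$
Use the first bound where $P_th_1\ge1/2$. Elsewhere $P_t[(h_1-1)^2]\ge1/4$, and we use the second. In both cases
$$|\nabla P_th_1|^2/P_th_1\le8b^{-2}P_t\big[(h_1-1)^2\big].$$
Hence $\mathcal J(P_th_1)\le C\mathcal H/t$.

The measure $(P_th_2)\mathcal N$ is a mixture of the distributions $\mathcal N(c\mathbf x,b^2\mathbf 1)$ with weights $h_2(\mathbf x)\,\mathcal N(\mathrm d\mathbf x)$. Each component has relative Fisher information $c^2|\mathbf x|^2+Dc^4/b^2$. By convexity, $\mathcal J(P_th_2)\le C\mathcal H/t$. Together with (20), this proves the lemma. □

### A.4 Proof of Theorem 2

*Upper bound.* Put $t_0=\varepsilon^{2/k}$. The coupling that defines $\mu_{2t_0}$, together with $\mathbb E_\mu|\mathbf x|^2\le C$, gives $W_2(\mu,\mu_{2t_0})\le C\sqrt{t_0}$. By (15) and (16),
$$W_2(\mu,\mathcal N)\le C\sqrt{t_0}+2\int_{t_0}^1\sqrt{\mathcal I(\mu_{2t})}\,\mathrm dt+\sqrt{\mathcal I(\mu_2)}.$$
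Apply Lemma 2 and substitute $t=t_0u$, so that $\eta=u^{-k/2}$. The right side is at most
$$C\varepsilon^{1/k}\Big(1+\int_1^{1/t_0}u^{-\frac12-\frac{k\beta}4}\log^{\frac{k+3}4}(eu^{k/2})\,\mathrm du\Big)+C\varepsilon^{\beta/2}\log^{\frac{k+3}4}(e/\varepsilon).$$

If $k\beta>2$, the integral is bounded and $\beta/2>1/k$. The total is then at most $C\varepsilon^{1/k}$.

If $k\beta\le2$, then $k\le4$, and the integral is at most $Ct_0^{-1/2+k\beta/4}\log^3(e/\varepsilon)$. The total is then at most $C\varepsilon^{\beta/2}\log^3(e/\varepsilon)$. This proves (9).

*Optimality.* Shifts exclude exponents above $1/2$. Example 2 with $A=1/4$ excludes exponents above $1/k$. For $d=1$, Equation (11) excludes exponents above $1/4$, because $\delta>0$ is arbitrary. It remains to verify (11).

Let $\nu=\mu-\mathcal N$ in Example 3. This function is odd in $x_2$ and satisfies $|\nu|\le A$. On its support, $2A\le\mathcal N\le2Ae^{2R}$. Thus $\mu$ is a probability density with $\frac12\le\mu/\mathcal N\le\frac32$. For large $R$,
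$$\mathcal K(\mu)\ge\frac1C\int\frac{\nu^2}{\mathcal N}\ge\frac{Ae^{-2R}}C,\qquad\mathcal I(\mu)\le2\int\frac{|\nabla\nu+\mathbf x\nu|^2}{\mathcal N}\le CA\lambda^2.$$
The HWI inequality gives $W_2(\mu,\mathcal N)\ge\sqrt A\,e^{-2R}/(C\lambda)$. This is the second bound in (11).

Fix $\mathbf Q$ with first row $\omega$. Let $E(p)$ be the integral of any one of $\nu$, $a_i\nu$ or $a_i^2\nu$ over the hyperplane $\omega\cdot\mathbf x=p$. Then $E(p)=0$ for $|p|>R+1$, and $|E(p)|\le CAR^2$ for all $p$.

Suppose that $1\le|p|\le R+1$. On the support of $\nu$, the phase $\phi=x_2/x_1$ has derivatives of each order bounded uniformly in $R$. It also satisfies $|\nabla\phi|\ge1/(R+1)$ and $\mathbf x\cdot\nabla\phi=0$. By the last identity, the sine of the angle between $\nabla\phi$ and $\omega$ is at least $|p|/|\mathbf x|$. The component of $\nabla\phi$ tangent to the hyperplane therefore has length at least $(R+1)^{-2}$.

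Integrating by parts $M$ times along this component gives
$$|E(p)|\le C_MAR^{C_M}\lambda^{-M},$$
uniformly in $\mathbf Q$ and $p$. For $M>1/\delta$ and large $R$, this is at most $A^2\le A\varphi(p)$.

We conclude that $|E(p)|\le CAR^2\varphi(p)$ for all $p$. So every conditional mean is $O(AR^2)$ and every conditional variance is $1+O(AR^2)$. Equation (2) gives $\Delta(\mathbf Q)\le CA^2R^4$, which is the first bound in (11). □

### A.5 Proof of Theorem 3

*Equation (12).* Apply the chain rule, and then the logarithmic Sobolev inequality to the law of $\mathbf a$ given $\mathbf p$:
$$\mathcal K\le\mathcal K(\mu_P)+\tfrac12\,\mathbb E_\mu|\nabla_{\mathbf a}\log(\mu/\mathcal N)|^2.$$
The Haar mean of the last term is $k\mathcal I/(2D)$. Now use (8).

*Equation (13).* Since $\mu\ne\mathcal N$, Theorem 2 shows that $\varepsilon:=\bar\Delta$ is positive. Put $t=\mathcal K/(4\mathcal I)$, which is at most $1/8$ by (15). Put $\eta=\varepsilon t^{-k/2}$ and $n=(k+3)/2$. We must show that
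$$\eta\ge\frac{\mathcal K}{C\log^n(e/\mathcal K)}.$$

This is clear if $\eta\ge1$. Otherwise, (15), (16) and Lemma 2 give
$$\mathcal K\le2t\,\mathcal I+2\int_t^1\mathcal I(\mu_{2u})\,\mathrm du+\tfrac12\mathcal I(\mu_2)\le\frac{\mathcal K}2+C\int_0^\eta\log^n(e/v)\,\mathrm dv.$$
Here we substituted $v=\varepsilon u^{-k/2}$ in the middle term. For the last term we used $\varepsilon\log^n(e/\varepsilon)\le\int_0^\varepsilon\log^n(e/v)\,\mathrm dv$.

Hence $\mathcal K\le C\eta\log^n(e/\eta)$. In particular $\mathcal K\le C\sqrt\eta$, and so $\log(e/\eta)\le C\log(e/\mathcal K)$. Combining these bounds gives $\mathcal K\le C\eta\log^n(e/\mathcal K)$, as required. □
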